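# Sharp Convergence Bounds for the Entropic Discrete Unadjusted Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic discrete unadjusted Langevin algorithm (EDULA) samples a discrete distribution by coupling it to a continuous auxiliary variable. Its existing guarantee confines that variable to a compact set, and both the mixing time and the bias constant are exponential in the dimension $d$. We remove the confinement and replace both exponential factors. For step size $\alpha$, put $h=e^{-1/(2\alpha)}$, and let $\lambda$ be the log-Sobolev constant of the discrete target. For bounded fields and interactions, EDULA converges at rate $\lambda h$, with total variation bias $O((D+\sqrt d\,h)/\sqrt\lambda)$. Here $D$ measures the trapezoid-rule error of the energy along lattice edges, and it vanishes for quadratic and multilinear energies. If $D=0$ and $\lambda$ is bounded below, $\widetilde O(\sqrt d/\varepsilon)$ iterations give accuracy $\varepsilon$, and this order is optimal. The term $D$ is absent from the earlier bound, and we show that it is necessary. We also obtain bounds from smoothness alone and from strong concavity, with error floors that are optimal among all samplers using only gradients on the lattice.

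## 1 Introduction

Gradient-based discrete samplers update all coordinates from one gradient evaluation. Without a Metropolis correction they are biased, so their cost depends on how fast they mix and on how small the step size must be.

Mohanty, Bhattacharya and Zhang (2025) introduced EDULA, which updates a discrete variable $\theta$ and a continuous variable $\theta_a$ together. Their main result for it, Theorem 5.5, assumes that the energy has an $M$-Lipschitz gradient and that $\theta_a$ stays in a compact set $\Theta_a$. It asserts

$$\|P^k(z,\cdot)-\tilde\pi\|_{TV}\le(1-\bar\eta^*)^k+Z\exp\Big(\frac M4-\frac1{2\alpha}+\frac{\Delta(\Theta,\Theta_a)^2-\vartheta(\Theta,\Theta_a)}{2\eta}\Big).\tag{1}$$

Here $Z$ is the partition function, and the geometric quantity $\Delta^2-\vartheta$ is at least of order $d$. On $\{0,1\}^d$ the rate $\bar\eta^*$ contains the factor $2^{-d}e^{-d/(2\alpha)}$. The guarantee therefore requires exponential time even for independent bits. It also needs a correction for general non-quadratic energies (Section 5.3).

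We analyze the same algorithm through relative entropy. Our contributions are the following.

- **A polynomial bound without compactness** (Theorem 5.2). The rate is a constant times $\lambda e^{-1/(2\alpha)}$. The exponential prefactor in the bias becomes $\sqrt{d/\lambda}$ for bounded interactions, and it is polynomial in $d$ and $1/\lambda$ in general. The bias bound for the discrete samples does not depend on the auxiliary step size.
- **Bounds that involve no mixing constant** (Corollary 5.4). One uses only smoothness. The other uses strong concavity, and its rate and bias do not depend on the number of levels per coordinate.
- **Matching lower bounds** (Theorem 5.5) for the error floor, both step-size terms and the iteration count.

## 2 Related Works

**Discrete Langevin Samplers.** Zhang, Liu and Liu (2022) introduced the discrete Langevin proposal. For quadratic energies they proved reversibility and a bias bound containing the partition function. Pynadath et al. (2024) and G. Li and Zhang (2026) give minorization constants for adjusted variants, which are exponentially small in the squared diameter. The latter paper also bounds the bias of an unadjusted variant for quadratic energies, with a model-dependent constant.

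Bach and Saremi (2025) prove Wasserstein contraction on the hypercube when all pairwise influences are $O(1/d)$. They observe that the bias need not vanish with the step size. Under a condition of the same type, Gissler, Saremi and Bach (2026) replace the gradient by a finite-difference score. They obtain a Hamming–Wasserstein bias of order $d$ times the flip rate, for flip rates at most $1/d$.

None of these results covers EDULA. Its coupling comes from B. Li and Zhang (2024) and from the local entropy of Baldassi et al. (2016). We know of no guarantee for it other than (1).

**Entropy Methods.** Vempala and Wibisono (2019) analyze the continuous Langevin algorithm by interpolating each step and applying a log-Sobolev inequality. Mou et al. (2022) gain an order in the step size by conditioning the gradient error on the interpolated state. We borrow both ideas. Our interpolation updates a random subset of the coordinates, and we differentiate it with the Margulis–Russo formula (Russo, 1981).

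## 3 Preliminaries

**Target Distribution.** Let $\Theta=\prod_{i=1}^d\Theta_i$, where each $\Theta_i$ consists of between $2$ and $K$ consecutive integers. The target is $\pi\propto e^U$ on $\Theta$, and we write $g=\nabla U$. For a flatness parameter $\eta>0$, the joint target on $\Theta\times\mathbb R^d$ is

$$\tilde\pi(\theta,\theta_a)\propto\exp\big(U(\theta)-\|\theta-\theta_a\|^2/(2\eta)\big).$$

**Log-Sobolev Constant.** Write $x'\sim x$ if $x'=x\pm e_i\in\Theta$ for some $i$. Let $\lambda$ be the largest number in $(0,1]$ such that, for all $u$,

$$\lambda\operatorname{Ent}_\pi(u^2)\le\mathcal E_\pi(u):=\sum_x\pi(x)\sum_{x'\sim x}(u(x')-u(x))^2.\tag{2}$$

This number exists because $\Theta$ is finite and connected. It depends only on $\pi$.

**Trapezoid Defect and Interactions.** Taking maxima over edges of $\Theta$, define

$$D_i=\max_x\Big|U(x+e_i)-U(x)-\frac{g_i(x)+g_i(x+e_i)}2\Big|,\qquad A_{ij}=\max_x|g_i(x+e_j)-g_i(x)|\quad(i\ne j).$$

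Set $A_{ii}=0$, $D=(\sum_iD_i^2)^{1/2}$ and $L=\|A\|_{\rm op}$.

If $g$ is $M$-Lipschitz, then $D\le M\sqrt d/4$ and $L\le Md$. We have $D=0$ whenever $U$ has degree at most two in each coordinate separately. This includes Ising models and the multilinear extension of any binary energy. Bounded-degree and mean-field models have $L=O(1)$.

## 4 EDULA in Offset Coordinates

Let $\alpha$ and $\alpha_a$ be the discrete and auxiliary step sizes. Put

$$x=\theta,\qquad w=\theta_a-\theta,\qquad h=e^{-1/(2\alpha)},\qquad r=1-\frac{\alpha_a}{2\eta}.$$

In these coordinates $\tilde\pi=\pi\otimes\mathcal N(0,\eta I)$. For $b\in\mathbb R$, define the probability mass function

$$q_{x_i,b}(n)=\frac{h^{n^2}e^{bn/2}}{Z_{x_i}(b)},\qquad n\in\Theta_i-x_i.\tag{3}$$

Given $z=(x,w)$, EDULA updates the $d$ blocks $(x_i,w_i)$ independently:

$$\Delta_i\sim q_{x_i,\,g_i(x)+w_i/\eta},\qquad x_i'=x_i+\Delta_i,\qquad w_i'=rw_i-\Delta_i+\sqrt{\alpha_a}\,\xi_i,\tag{4}$$

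where the $\xi_i$ are fresh standard Gaussians. This is Algorithm 1 of Mohanty et al. without the Metropolis step. We denote its kernel by $P$ and the discrete iterate by $\theta_k$.

## 5 Theoretical Analysis

**Assumption 5.1.** $U\in C^2(\mathbb R^d)$ has an $M$-Lipschitz gradient.

Fix $B\ge1$ that bounds $M$, $\max_\Theta\|g\|_\infty$ and the initial offset $\|w_0\|_\infty$. The algorithm's own initialization has $w_0=0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend **only on $\eta$ and $B$**. We take step sizes with

$$h\le\alpha_a\le\eta,$$

and write $H=d\,(K+\log(\eta/\alpha_a))$.

### 5.1 Convergence Analysis for EDULA

**Theorem 5.2.** *Under Assumption 5.1, for every $k\ge1$,*

$$\|\mathrm{Law}(\theta_k)-\pi\|_{TV}\le C\sqrt H\,e^{-c\lambda hk}+\frac C{\sqrt\lambda}\Big(\sqrt d\,h+\min\big\{D+L^2\sqrt d\,h,\ M\sqrt d\big\}\Big).\tag{5}$$

*The joint error $\|P^k(z_0,\cdot)-\tilde\pi\|_{TV}$ satisfies the same bound with $C\sqrt d\,\alpha_a$ added.*

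The theorem needs no reversibility, concavity or weak dependence. Choosing the step sizes gives an iteration count.

**Corollary 5.3.** *Let $0<\varepsilon<1/2$ and $D\le c\varepsilon\sqrt\lambda$. With $\alpha_a=h=c\varepsilon\sqrt{\lambda/d}/(1+L^2)$, the joint error is at most $\varepsilon$ for all*

$$k\ge C\,\frac{(1+L^2)\sqrt d}{\lambda^{3/2}\,\varepsilon}\log\frac H\varepsilon .$$

For example, let $U$ be multilinear on $\{0,1\}^d$, with $L$ at most a fixed number below $4$. Then $A/4$ bounds the Dobrushin matrix, so $\lambda$ is bounded below independently of $d$ (Marton, 2015; Sambale and Sinulis, 2018). EDULA then needs $\widetilde O(\sqrt d/\varepsilon)$ iterations, whatever the order of the interactions.

### 5.2 Bounds from Smoothness and Concavity

The constant $\lambda$ can be eliminated under the hypotheses used by Mohanty et al.

**Corollary 5.4.** *Let Assumption 5.1 hold.*

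*(a) With constants that may also depend on $K$,*

$$\|\mathrm{Law}(\theta_k)-\pi\|_{TV}\le C\sqrt H\,e^{-chk}+C\sqrt d\,(M+h).$$

*(b) If $\nabla^2U\preceq-mI$ on $\operatorname{conv}\Theta+[-2,2]^d$ for some $m>0$, then, with constants independent of $K$,*

$$\|\mathrm{Law}(\theta_k)-\pi\|_{TV}\le C\sqrt H\,e^{-cmhk}+C\sqrt{d/m}\,(M+h).$$

*Both bounds hold for the joint error with $C\sqrt d\,\alpha_a$ added.*

By compactness, the local strong concavity in their Assumption 5.2 implies the hypothesis of (b).

### 5.3 Lower Bounds

**Theorem 5.5.** *(a) Let $0<M\le1$ and $\Theta=\{0,\dots,K-1\}^d$. There are energies $U_\pm$ that satisfy Assumption 5.1 and have the same gradient on $\Theta$, with $\max_\Theta\|g\|_\infty\le1$, $L=0$, $\lambda\ge cK^{-2}$ and*

$$\|\pi_+-\pi_-\|_{TV}\ge c\min\{1,MK\sqrt d\}.$$

*If $K=\lceil M^{-1/2}\rceil+1$, they can be taken $(M/4)$-strongly concave.*

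*(b) Let $U(x)=\sum_ix_i$ on $\{0,1\}^d$, so that $D=L=0$ and $\lambda=1$. Start EDULA at $z_0=0$. Then*

$$\lim_{k\to\infty}\|\mathrm{Law}(\theta_k)-\pi\|_{TV}\ge c\min\{1,\sqrt d\,h\},\qquad\lim_{k\to\infty}\|P^k(z_0,\cdot)-\tilde\pi\|_{TV}\ge c\min\{1,\sqrt d\,\alpha_a\},$$

*and $\|\mathrm{Law}(\theta_k)-\pi\|_{TV}\ge1/2$ for $k\le c/h$.*

A sampler that sees $U$ only through its gradient on $\Theta$ has the same output law for $U_+$ and $U_-$. For one of them, its error is at least half the distance in (a). Hence the floors $D/\sqrt\lambda$ and $M\sqrt{d/\lambda}$ in (5), and both floors in Corollary 5.4, are optimal in the worst case.

By (b), reaching and keeping a small error $\varepsilon$ requires $h\le C\varepsilon/\sqrt d$, and therefore $k\ge c\sqrt d/\varepsilon$. So within our range of step sizes, Corollary 5.3 is sharp in $d$ and $\varepsilon$ up to the logarithm.

Part (a) also shows that (1) cannot hold as stated. The two energies generate the same chain, even if $\theta_a$ is confined to a fixed compact set, but their joint targets differ. Yet the right side of (1) tends to zero when $k\to\infty$ and then $\alpha\to0$. The proof of (1) uses a Taylor remainder that is symmetric in its two endpoints, which fails for general $U$. The defect $D$ measures this failure.

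## 6 Discussion

### 6.1 Limitations

Our constants can be exponentially large in $B$ and $1/\eta$. We treat equally spaced alphabets and assume $h\le\alpha_a\le\eta$, a range that includes the limit $\alpha\to0$ at any fixed $\alpha_a\le\eta$. We do not claim that the powers of $L$ and $\lambda$ in Corollary 5.3 are optimal. The Metropolis-adjusted sampler is not considered.

### 6.2 Conclusion

EDULA converges in polynomial time when the target has bounded fields, bounded smoothness and an inverse-polynomial log-Sobolev constant. Its error has a step-size part, which is first order in $e^{-1/(2\alpha)}$, and a floor that lattice gradients cannot remove. For multilinear energies the floor is zero.

## References

- S. Aida and I. Shigekawa (1994). Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.*
- F. Bach and S. Saremi (2025). Sampling binary data by denoising through score functions. arXiv:2502.00557.
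- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- C. Baldassi et al. (2016). Unreasonable effectiveness of learning neural networks. *PNAS.*
- R. Bauerschmidt and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*
- P. Diaconis and L. Saloff-Coste (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*
- A. Frieze, R. Kannan and N. Polson (1994). Sampling from log-concave distributions. *Ann. Appl. Probab.*
- A. Gissler, S. Saremi and F. Bach (2026). Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587.
- A. Kontorovich (2024). On the tensorization of the variational distance. arXiv:2409.10368.
- B. Li and R. Zhang (2024). Entropy-MCMC: sampling from flat basins with ease. *ICLR.*
- G. Li and R. Zhang (2026). Accelerating discrete Langevin samplers via continuous intermediates. arXiv:2612.09123.
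- K. Marton (2015). Logarithmic Sobolev inequalities in discrete product spaces: a proof by a transportation cost distance. arXiv:1507.02803.
- P. Mohanty, R. Bhattacharya and R. Zhang (2025). Entropy-guided sampling of flat modes in discrete spaces. arXiv:2505.02296.
- W. Mou, N. Flammarion, M. Wainwright and P. Bartlett (2022). Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. *Bernoulli.*
- P. Pynadath, R. Bhattacharya, A. Hariharan and R. Zhang (2024). Gradient-based discrete sampling with automatic cyclical scheduling. *NeurIPS.*
- L. Russo (1981). On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete.*
- H. Sambale and A. Sinulis (2018). Logarithmic Sobolev inequalities for finite spin systems and applications. arXiv:1807.07765.
- S. Vempala and A. Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS.*
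- R. Zhang, X. Liu and Q. Liu (2022). A Langevin-like sampler for discrete distributions. *ICML.*

## A Proofs

We use the following standard facts (Bakry et al., 2014; Diaconis and Saloff-Coste, 1996).

- **(F1)** $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)\le\chi^2(p\|q)$, and $\mathbb E_pf\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^f$.
- **(F2)** If $q=\bigotimes_iq_i$, then $\mathrm{KL}(p\|q)\le\sum_i\mathbb E_p\mathrm{KL}(p(\cdot\mid y_{-i})\|q_i)$.
- **(F3)** The Ornstein–Uhlenbeck kernel $y\mapsto\mathcal N(ry,(1-r^2)\sigma^2)$ is reversible for $\mathcal N(0,\sigma^2)$. It contracts relative entropy to this law by the factor $r^2$.

Theorem 5.2 is trivial when $h$ exceeds a fixed small constant. We therefore assume that $h$ is small in terms of $\eta$ and $B$. In particular, $\alpha\le\eta$. Note also that $1/2\le r<1$.

### A.1 Jumps and Moments

Put $\omega_i=e^{|w_i|/\eta}$ and $\psi=\log Z_{x_i}$.

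**Lemma A.1.** *(a) For $n\ge1$, $q_{x_i,b}(\pm n)\le h^{2n-1}e^{\pm b/2}$. Moreover, $|\psi'(b)|\le Che^{|b|/2}$ and $\psi''(b)\le C\min\{1,he^{|b|/2}\}$.*

*(b) At every iteration, $\mathbb E\omega_i^4\le C$.*

*Proof.* (a) On the support, $q(\pm n)=h^{2n-1}e^{\pm b/2}q(\pm(n-1))$, which gives the first claim. Since $2\psi'$ and $4\psi''$ are the mean and variance of $q$, both are at most $Che^{|b|/2}$ in absolute value.

Successive ratios of $q$ decrease by the factor $h^2$. So if $n_0$ is a mode, then $q(n_0\pm j)\le h^{j(j-1)}$. This bounds the variance uniformly in $b$.

(b) Let $s=4/\eta$. By (a), $\mathbb E[e^{-s\Delta_i}\mid z]\le1+Che^{-w_i/(2\eta)}$. Hence

$$\mathbb E[e^{sw_i'}\mid z]\le e^{C\alpha_a}\big(e^{srw_i}+Che^{(sr-1/(2\eta))w_i}\big).$$

Both coefficients of $w_i$ on the right lie in $[0,sr]$. Let $m_k$ be the maximum of $1$ and $\mathbb Ee^{sw_i}$ at time $k$. Jensen's inequality and $h\le\alpha_a$ give

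$$\log m_{k+1}\le r\log m_k+C\alpha_a.$$

Since $1-r=\alpha_a/(2\eta)$, we get $m_k\le C$. The same argument applies to $-w_i$. ∎

In particular, for $n\ne0$,

$$\mathbb P(\Delta_i=n\mid\text{current state, updates of the other blocks})\le Ch^{2|n|-1}\omega_i.\tag{6}$$

### A.2 A Reference Law

Set

$$\sigma^2=\frac{\alpha_a}{1-r^2}=\frac\eta{1-\alpha_a/(4\eta)},\qquad\beta=\frac{\sigma^2}{2\eta}=\frac1{1+r},\qquad h_*=he^{\sigma^2/(8\eta^2)}.$$

Let $\varphi_n$ be the density of $\mathcal N(\beta n,\sigma^2)$. With sums over $n\in\Theta_i-x_i$, define $Y_i(x)=\sum_nh_*^{n^2}e^{g_i(x)n/2}$ and

$$\phi_i(w_i\mid x)=\frac{\varphi_0(w_i)\,Z_{x_i}(g_i(x)+w_i/\eta)}{Y_i(x)}=\frac1{Y_i(x)}\sum_nh_*^{n^2}e^{g_i(x)n/2}\varphi_n(w_i).$$

Our reference law is

$$\mu(x,w)=\pi(x)\prod_i\phi_i(w_i\mid x).$$

Its $x$-marginal is exactly $\pi$.

We have $1\le Y_i\le1+Ch\le2$, so $\phi_i\ge\varphi_0/2$. Also $\|\varphi_n/\varphi_0\|_{L^2(\varphi_0)}\le e^{Cn^2}$. The triangle inequality applied to the mixture gives $\|\phi_i/\varphi_0-1\|_{L^2(\varphi_0)}\le Ch$. Consequently,

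$$\chi^2(\phi_i\|\varphi_0)+\chi^2(\varphi_0\|\phi_i)\le Ch^2,\qquad\int\varphi_n^2/\phi_i\le e^{Cn^2}\quad(n\ne0).\tag{7}$$

For a density $\rho$ with $x$-marginal $\bar f\pi$, define

$$\mathcal H_i(\rho)=\mathbb E_\rho\,\mathrm{KL}\big(\rho(\cdot\mid x,w_{-i})\,\|\,\phi_i(\cdot\mid x)\big).$$

Let $\mathcal E_i(\rho)$ be the part of $\mathcal E_\pi(\sqrt{\bar f})$ that comes from edges in direction $i$, and put $\mathcal I_i=\mathcal H_i+\mathcal E_i$. The chain rule, (2) and (F2) give

$$\lambda\,\mathrm{KL}(\rho\|\mu)\le\sum_i\mathcal I_i(\rho).\tag{8}$$

### A.3 Updating One Block

Fix a step from time $k\ge1$ to time $k+1$. For $S\subseteq\{1,\dots,d\}$, let $\zeta^S$ consist of the new blocks in $S$ and the old blocks outside $S$. Let $x^S$ be its discrete part and $\rho_S$ its density. The Gaussian noise makes these densities bounded, and their second moments are finite. So all entropies below are finite.

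Let $P_i$ be the kernel that applies (4) to block $i$ only. For $i\notin S$, let $\Gamma$ be the density of $(z,z')=(\zeta^S,\zeta^{S\cup i})$. It lives on pairs that agree outside block $i$, equipped with counting and Lebesgue measure. A superscript $\top$ exchanges $z$ and $z'$. Define the forward and reverse errors

$$F_{i,S}=\mathrm{KL}(\Gamma\,\|\,\rho_S\otimes P_i),\qquad R_{i,S}=\mathrm{KL}(\Gamma^\top\|\,\rho_{S\cup i}\otimes P_i).$$

Write $\Delta=x_i'-x_i$, $\nu(z)=\pi(x)\phi_i(w_i\mid x)$ and $J(z,z')=\nu(z)P_i(z,z')$. In $J$ the normalizer $Z_{x_i}$ cancels, and expanding the Gaussian exponents gives

$$J=\frac{\pi(x)e^{g_i(x)\Delta/2}}{Y_i(x)}\,\kappa_i,\qquad\kappa_i=\frac{c_0\,h^{\Delta^2}}{\sigma\sqrt{\alpha_a}}\exp\Big(-\frac{(w_i'-w_i+\Delta)^2}{2\alpha_a}-\frac{w_iw_i'}{2\eta}\Big).\tag{9}$$

Here $c_0$ is a numerical constant, and $\kappa_i$ is symmetric in $(z,z')$. We measure the failure of reversibility by

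$$a_0=\log\frac J{J^\top},\qquad a=\log\frac{\mu(z)P_i(z,z')}{\mu(z')P_i(z',z)},\qquad\mathrm{err}_i=h^3+\max_{S\not\ni i}\mathbb E_\Gamma(a_0^2+a^2).$$

**Lemma A.2.** $\ \sum_i\mathrm{err}_i\le Ch\big(D^2+dh^2+dh^2\min\{L^2,M^2d\}\big)$.

*Proof.* By (9),

$$a_0=U(x)-U(x')+\tfrac12(g_i(x)+g_i(x'))\Delta+\log\frac{Y_i(x')}{Y_i(x)}.$$

Hence $|a_0|\le(D_i+Ch)\mathbf 1_{|\Delta|=1}+C\Delta^2\mathbf 1_{|\Delta|\ge2}$. By (6), $\mathbb E_\Gamma a_0^2\le C(hD_i^2+h^3)$.

For $j\ne i$, the density $\phi_j$ depends on $x_i$ only through $g_j$. By Lemma A.1(a) and the definition of $Y_j$, the derivative of $\log\phi_j$ in $g_j\in[-B,B]$ is at most $Ch\omega_j$ in absolute value. Therefore

$$|a-a_0|\le Ch\sum_{j\ne i}\omega_j|g_j(x')-g_j(x)|\le Ch|\Delta|\min\Big\{\sum_jA_{ji}\omega_j,\ M\|\omega\|\Big\}.$$

Now (6), Hölder's inequality and Lemma A.1(b) give

$$\mathbb E_\Gamma(a-a_0)^2\le Ch^3\min\Big\{\Big(\sum_jA_{ji}\Big)^2,\ M^2d\Big\}.$$

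Sum over $i$ and use $\|A^\top\mathbf 1\|^2\le L^2d$. ∎

The next lemma controls $\mathcal I_i$ both before and after block $i$ is updated. This is what allows us to apply (8) to a partially updated state.

**Lemma A.3.** *For $i\notin S$,*

$$\mathrm{KL}(\rho_{S\cup i}\|\mu)-\mathrm{KL}(\rho_S\|\mu)\le-\tfrac12R_{i,S}-ch\big(\mathcal I_i(\rho_S)+\mathcal I_i(\rho_{S\cup i})\big)+C(F_{i,S}+\mathrm{err}_i).$$

*Proof.* Write $\rho=\rho_S$, $\rho'=\rho_{S\cup i}$, $F=F_{i,S}$, $R=R_{i,S}$ and $T=F+R+\mathrm{err}_i$. From the definitions,

$$\mathrm{KL}(\rho'\|\mu)-\mathrm{KL}(\rho\|\mu)=F-R+\mathbb E_\Gamma a.\tag{10}$$

*Step 1: a positive semidefinite kernel.* Put $u=\sqrt{\rho/\nu}$, $v=\sqrt{\rho'/\nu}$ and $J_*=\min\{J,J^\top\}$. By (F1), $\|\sqrt\Gamma-u(z)\sqrt J\|_2^2\le F$. Multiply the function inside the norm by $\sqrt{J_*/J}$, which lies between $1-|a_0|/2$ and $1$. Doing the same for $v$ and $J^\top$ gives

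$$\|\sqrt\Gamma-u(z)\sqrt{J_*}\|_2+\|\sqrt\Gamma-v(z')\sqrt{J_*}\|_2\le C\sqrt T.\tag{11}$$

Let $N=\frac12\sqrt{\pi(x)\pi(x')}\,e^{-M\Delta^2/4}\kappa_i$. Taylor's theorem and $1\le Y_i\le2$ give

$$N\le J_*\le2e^{M\Delta^2/2}N.$$

Fix the other blocks and put $y=x_i+w_i$. Up to a factor of the form $p(z)p(z')$, the kernel $N$ is the exponential of the bilinear form

$$\Big(\frac1\alpha+\frac M2\Big)x_ix_i'+\frac{yy'}{\alpha_a}-\frac{w_iw_i'}{2\eta}.$$

This form is positive semidefinite, because $w_i^2\le2x_i^2+2y^2$ and $\alpha,\alpha_a\le\eta$. By the Schur product theorem, $N$ is a positive semidefinite kernel.

Let $\mathcal Q(u)=\int(u(z)-u(z'))^2N$. Expanding the squares and using (11),

$$\mathcal Q(u)+\mathcal Q(v)=2\int(u(z)-v(z'))^2N-2\langle u-v,N(u-v)\rangle\le CT.\tag{12}$$

*Step 2: the irreversible term.* On $\{|\Delta|\le1\}$ we have $J_*\le CN$. There we use (11), its transpose and (12) to compare $\sqrt\Gamma$ with $\sqrt{\Gamma^\top}$. The set $\{|\Delta|\ge2\}$ has mass at most $Ch^3$ under both laws. Hence $\|\sqrt\Gamma-\sqrt{\Gamma^\top}\|_2^2\le CT$.

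Since $a$ is antisymmetric, the Cauchy–Schwarz inequality yields

$$\mathbb E_\Gamma a=\tfrac12\int a\,(\Gamma-\Gamma^\top)\le C\sqrt{T\,\mathrm{err}_i}\le\tfrac14T+C\,\mathrm{err}_i.\tag{13}$$

*Step 3: the continuous coordinate.* Let $\mathcal G$ be generated by $(x,x',w_{-i})$, and set

$$V=\mathbb E\,\mathrm{KL}(\mathrm{Law}(w_i\mid\mathcal G)\|\varphi_\Delta),\qquad V'=\mathbb E\,\mathrm{KL}(\mathrm{Law}(w_i'\mid\mathcal G)\|\varphi_{-\Delta}).$$

Since $1-\beta=r\beta$, the update (4) reads

$$w_i'+\beta\Delta=r(w_i-\beta\Delta)+\sqrt{\alpha_a}\,\xi_i,$$

with $\xi_i$ independent of $(\mathcal G,w_i)$. By (F3), $V'\le r^2V$.

By the reversibility in (F3) and the chain rule,

$$V-V'=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(w_i\mid w_i',\mathcal G)\,\|\,\mathcal N(rw_i'+\Delta,\alpha_a)\big)\le R.$$

The inequality holds because this expectation is one of the two terms in the chain rule for $R$. As $1-r^2\ge c\alpha_a\ge ch$, we obtain $hV'\le hV\le CR$.

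Let $f=\rho(w_i\mid x,w_{-i})/\phi_i(w_i\mid x)$ and $s(x,w_{-i})=\|\sqrt f-1\|_{L^2(\phi_i)}$. Then $s\le\sqrt2$ and $\mathbb Es^2\le\mathcal H_i(\rho)$. Applying (F1) to $\log\sqrt f$, conditionally on $\mathcal G$, gives

$$\tfrac12\mathcal H_i(\rho)\le V+\mathbb E\log\int\sqrt f\,\varphi_\Delta\,dw_i.$$

With $\ell_n^2=\int\varphi_n^2/\phi_i$, the inner integral is at most $\min\{\ell_\Delta,1+s\ell_\Delta\}$. By (7), its logarithm is at most $Ch^2$ if $\Delta=0$, at most $Cs$ if $|\Delta|=1$, and at most $C\Delta^2$ otherwise. The last case contributes $Ch^3$ in expectation.

For the middle case, use $\Gamma\le2\rho\otimes P_i+2(\sqrt\Gamma-\sqrt{\rho\otimes P_i})^2$. With Lemma A.1, this gives

$$\mathbb E_\Gamma[s\mathbf 1_{\Delta\ne0}]\le Ch\,\mathbb E[s\omega_i]+CF\le Ch\sqrt{\mathcal H_i(\rho)}+CF.$$

It follows that $\mathcal H_i(\rho)\le C(V+h^2+F)$. Exchanging $z$ and $z'$ gives $\mathcal H_i(\rho')\le C(V'+h^2+R)$. Thus

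$$h\big(\mathcal H_i(\rho)+\mathcal H_i(\rho')\big)\le CT.\tag{14}$$

*Step 4: the discrete coordinate.* Put $\bar u(x,w_{-i})=\|u\|_{L^2(\phi_i)}$. Then

$$\int(u-\bar u)^2\nu=\mathbb Es^2\le\mathcal H_i(\rho),\qquad\sqrt{\bar f(x)}=\|\bar u(x,\cdot)\|_{L^2(dw_{-i})}.$$

By the triangle inequality,

$$\mathcal E_i(\rho)\le\sum_x\sum_{x'=x\pm e_i}\pi(x)\int\big(\bar u(x,w_{-i})-\bar u(x',w_{-i})\big)^2dw_{-i}.$$

Bound the square by three times

$$(\bar u-u)^2(z)+(u(z)-u(z'))^2+(u-\bar u)^2(z').$$

Average $(w_i,w_i')$ against the uniform probability density $\gamma$ on

$$\{0\le w_i\le1,\quad0\le w_i'-w_i+\Delta\le\sqrt{\alpha_a}\}.$$

Both marginals of $\gamma$ are at most $1$ and are supported in $[-C,C]$, so they are at most $C\phi_i$. Neighboring values of $\pi$ are comparable, so (9) gives $h\pi(x)\gamma\le CN$. Therefore

$$h\,\mathcal E_i(\rho)\le C\mathcal Q(u)+Ch\,\mathcal H_i(\rho)\le CT.$$

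The same holds for $\rho'$, with $v$ in place of $u$.

Together with (14), this gives $ch(\mathcal I_i(\rho)+\mathcal I_i(\rho'))\le T/4$ for small enough $c$. Combining this with (10) and (13) proves the lemma. ∎

### A.4 The Cost of Simultaneous Updates

Let $S_t$ contain each index independently with probability $t$, independently of the chain. Put $F_i(t)=\mathbb EF_{i,S_t\setminus i}$ and $R_i(t)=\mathbb ER_{i,S_t\setminus i}$.

**Lemma A.4.** *(a) $\sum_iF_i(t)\le CM^2dh$.*

*(b) For $0\le t<1$ and every $\tau>0$,*

$$\sum_iF_i(t)\le ChL^2\Big(\frac\tau{1-t}\sum_jR_j(t)+dh^2+dh\min\{1,\tau^{-2}\}\Big).$$

*Proof.* Fix $i\notin S$, and put $b=g_i(x^S)+w_i/\eta$ and $\delta_i=g_i(x^\emptyset)-g_i(x^S)$. Given $\zeta^S$, the law of $\Delta_i$ is $\mathbb E[q_{x_i,b+\delta_i}\mid\zeta^S]$, whereas $P_i$ uses $q_{x_i,b}$. Given the jump, the two Gaussian updates agree.

For $|\delta|\le2B$, Lemma A.1(a) gives

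$$\chi^2(q_{x_i,b+\delta}\|q_{x_i,b})=e^{\psi(b+2\delta)-2\psi(b+\delta)+\psi(b)}-1\le C\delta^2\min\{1,h\omega_i\}.$$

By (F1) and Minkowski's inequality,

$$F_{i,S}\le C\,\mathbb E\Big[\min\{1,h\omega_i\}\,\big(\mathbb E[|\delta_i|\mid\zeta^S]\big)^2\Big].\tag{15}$$

(a) For $S=S_t\setminus i$ we have $|\delta_i|\le|g_i(x^\emptyset)-g_i(x^{S_t})|+M|\Delta_i|$. So $\sum_i\delta_i^2\le4M^2\sum_i\Delta_i^2$, whose mean is at most $CM^2dh$. Apply (15) and Jensen's inequality.

(b) Moving from $x^\emptyset$ to $x^S$ along edges gives $|\delta_i|\le\sum_{j\in S}A_{ij}|\Delta_j|$. For $j\in S$, let

$$n_j=\mathbb E[|\Delta_j|\mid\zeta^S],\qquad p_j=\mathbb P(\Delta_j\ne0\mid\zeta^S),$$

and set $n_j=0$ for $j\notin S$. The weight $\omega_i$ is a function of $\zeta^S$ and also of the old state. By Jensen's inequality and (6), jumps of size at least two contribute only $Ch^3$:

$$\mathbb E[\omega_in_j^2]\le2\,\mathbb E[\omega_ip_j^2]+Ch^3.$$

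Let $\mathsf r_j=\mathrm{KL}\big(\mathrm{Law}(\zeta^{S\setminus j}\mid\zeta^S)\,\|\,P_j(\zeta^S,\cdot)\big)$, so that $\mathbb E\mathsf r_j=R_{j,S\setminus j}$. Let $\omega_j'$ be the value of $\omega_j$ after the update. By (F1) and Lemma A.1(a), $p_j\le Ch\omega_j'+2\mathsf r_j$. Since $p_j\le1$, it follows that $p_j^2\le Ch^2\omega_j'^2+4\mathsf r_j$.

Use this bound where $\omega_i\le\tau$, and use $p_j^2\le p_j$ elsewhere. By (6) and Lemma A.1(b),

$$\begin{aligned}\mathbb E[\omega_ip_j^2]&\le Ch^2+4\tau R_{j,S\setminus j}+\mathbb E[\omega_i\mathbf 1_{\omega_i>\tau}\mathbf 1_{\Delta_j\ne0}]\\&\le Ch^2+4\tau R_{j,S\setminus j}+Ch\min\{1,\tau^{-2}\}.\end{aligned}$$

Now average over $S=S_t\setminus i$. The event $i\notin S_t$ has probability $1-t$, so $\mathbb ER_{j,S_t\setminus\{i,j\}}\le R_j(t)/(1-t)$. Hence $\mathbb E[\omega_in_j^2]\le Cv_j^2$, where

$$v_j^2=\frac{\tau R_j(t)}{1-t}+h^2+h\min\{1,\tau^{-2}\}.$$

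By (15) and Minkowski's inequality, $F_i(t)\le Ch(Av)_i^2$. Summing over $i$ gives $ChL^2\|v\|^2$, which is the claim. ∎

### A.5 Proof of Theorem 5.2

Let $\Phi(t)=\mathbb E\,\mathrm{KL}(\rho_{S_t}\|\mu)$. This polynomial equals the relative entropy at time $k$ when $t=0$, and at time $k+1$ when $t=1$. Differentiating the Bernoulli weights gives

$$\Phi'(t)=\sum_i\mathbb E\big[\mathrm{KL}(\rho_{S_t\cup i}\|\mu)-\mathrm{KL}(\rho_{S_t\setminus i}\|\mu)\big].$$

For each $i$, one of $S_t\cup i$ and $S_t\setminus i$ equals $S_t$. So Lemma A.3 and (8) imply

$$\Phi'(t)\le-c\lambda h\,\Phi(t)-\tfrac12\sum_iR_i(t)+C\sum_i\big(F_i(t)+\mathrm{err}_i\big).$$

Apply Lemma A.4(b) with $\tau=c'(1-t)/(hL^2)$, where $c'$ is small enough that the $R_j$ terms are absorbed. (If $L=0$, all $F_i$ vanish.) For this choice,

$$\int_0^1\min\{1,\tau^{-2}\}\,dt\le2hL^2/c'.$$

Integrating and using Lemma A.2 gives

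$$\Phi(1)\le e^{-c\lambda h}\Phi(0)+Ch\,\Xi^2,\qquad\Xi^2=D^2+(1+L^4)dh^2.$$

If $M^2d\le1$, Lemmas A.2 and A.4(a) give the same inequality with $\Xi^2=M^2d+dh^2$. If $M^2d>1$, the alternative $M\sqrt d$ in (5) is trivial.

At time $1$, the density of the chain is at most $\alpha_a^{-d/2}$ and $\mathbb E\|w\|^2\le Cd$. Also $\pi\ge e^{-CdK}$ and $\phi_i\ge\varphi_0/2$. So the relative entropy at time $1$ is at most $CH$. Iterating,

$$\mathrm{KL}(P^k(z_0,\cdot)\|\mu)\le CHe^{-c\lambda hk}+C\,\Xi^2/\lambda.$$

Since $\mu$ has $x$-marginal $\pi$, Pinsker's inequality gives (5).

Finally, (7) and Pinsker's inequality give $\|\mu-\pi\otimes\varphi_0^{\otimes d}\|_{TV}\le C\sqrt d\,h$. Since $|\sigma^2-\eta|\le C\alpha_a$, we also have $\|\pi\otimes\varphi_0^{\otimes d}-\tilde\pi\|_{TV}\le C\sqrt d\,\alpha_a$. This proves the joint bound. ∎

### A.6 Proof of Corollary 5.4

We need three more standard facts from the same references.

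- **(F4)** Inequality (2) tensorizes. Its constant changes by a bounded factor under a change of density that is bounded above and below (Holley–Stroock). The uniform law on $K$ consecutive integers has constant at least $cK^{-2}$. Every two-point law satisfies $\operatorname{Ent}(u^2)\le\frac12(u(1)-u(0))^2$.
- **(F5)** An $m$-strongly log-concave density satisfies $\operatorname{Ent}(u^2)\le\frac2m\mathbb E\|\nabla u\|^2$ (Bakry–Émery).
- **(F6)** $\operatorname{Ent}(u^2)\le\operatorname{Ent}((u-\mathbb Eu)^2)+2\operatorname{Var}u$ (Rothaus).

**Part (a).** The bound is trivial unless $\ell=MK\sqrt d$ is small. In that case it suffices to prove $\lambda\ge c$, which we do by a perturbation argument in the manner of Aida and Shigekawa (1994).

Fix $x_0\in\Theta$ and let $\pi_0\propto e^{g(x_0)\cdot x}$. By (F4), this product law satisfies (2) with a constant $c$. Write $\pi=e^\Psi\pi_0$. Smoothness gives

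$$\sum_{x'\sim x}(\Psi(x')-\Psi(x))^2\le C\ell^2\quad\text{for all }x.$$

Hence $\operatorname{Ent}_{\pi_0}(e^{s\Psi})\le Cs^2\ell^2\,\mathbb E_{\pi_0}e^{s\Psi}$ for $|s|\le1$. Integrating in $s$ (Herbst's argument) and using $\mathbb E_{\pi_0}e^\Psi=1$ gives $\log\mathbb E_{\pi_0}e^{-\Psi}\le C\ell^2$.

Let $\mathbb E_\pi u^2=1$ and $v=ue^{\Psi/2}$. By (F1),

$$\operatorname{Ent}_\pi(u^2)=\operatorname{Ent}_{\pi_0}(v^2)-\mathbb E_{\pi_0}[v^2\Psi]\le2\operatorname{Ent}_{\pi_0}(v^2)+C\ell^2\le C\mathcal E_\pi(u)+C\ell^2.\tag{16}$$

If $\pi(u\ne0)\le1/2$, the left side is at least $\log2$. So for small $\ell$, such functions satisfy $\mathbb E_\pi u^2\le C\mathcal E_\pi(u)$.

Apply this to the positive and negative parts of a general function minus its median. The result is $\operatorname{Var}_\pi u\le C\mathcal E_\pi(u)$. With (16) and (F6), this gives $\lambda\ge c$.

**Part (b).** Since $m\le M$, the bound is trivial unless $Md\le1/2$. In that case it suffices to prove $\lambda\ge cm$. We compare the grid with a continuous density, an idea used by Frieze et al. (1994), and split the entropy over a mixture of product laws, as Bauerschmidt and Bodineau (2019) do.

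Write $\varpi=3.14\ldots$, and let $p(s)=\cos^2(\varpi s/2)\mathbf 1_{|s|\le1}$. This is a probability density whose integer translates sum to $1$. Define

$$\Lambda(v)=\sum_i\log\int e^{v_is}p(s)\,ds.$$

Then $\|\nabla\Lambda\|_\infty\le1$ and $0\preceq\nabla^2\Lambda\preceq I$.

Because $M\le1/2$, the map $\mathsf T(x)=x+\nabla\Lambda(g(x))$ is a diffeomorphism of $\mathbb R^d$. Define $W$ by

$$W(\mathsf T(x))=U(x)-\Lambda(g(x))+g(x)\cdot\nabla\Lambda(g(x)).$$

Differentiation gives

$$\nabla W(\mathsf T(x))=g(x),\qquad\nabla^2W(\mathsf T(x))=\nabla^2U\,(I+\nabla^2\Lambda\,\nabla^2U)^{-1}.$$

Thus $\|\nabla^2W\|\le2M$. The preimage under $\mathsf T$ of $\operatorname{conv}\Theta+[-1,1]^d$ lies in $\operatorname{conv}\Theta+[-2,2]^d$. So on the former set,

$$-\nabla^2W=\big((-\nabla^2U)^{-1}-\nabla^2\Lambda\big)^{-1}\succeq mI.$$

For $s\in[-1,1]^d$, Taylor expansion at $\mathsf T(x)$ gives

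$$|W(x+s)-U(x)+\Lambda(g(x))-g(x)\cdot s|\le4Md\le2.\tag{17}$$

Consider the law on $\Theta\times\mathbb R^d$ proportional to $e^{W(y)}\prod_ip(y_i-x_i)$. It has three properties:

- By (17), its $x$-marginal $\pi'$ is within constant factors of $\pi$.
- Its $y$-marginal is $m$-strongly log-concave, because each function $\sum_{n\in\Theta_i}p(y_i-n)$ is log-concave.
- Given $y$, the $x_i$ are independent and each takes at most two adjacent values.

By the last property and (F4), $\mathbb E\operatorname{Ent}(u^2\mid y)\le\frac12\mathcal E_{\pi'}(u)$.

Let $f(y)=\mathbb E[u^2\mid y]$. If $y_i=n+s$ with $0<s<1$ and $n,n+1\in\Theta_i$, then

$$f=f_0\cos^2(\varpi s/2)+f_1\sin^2(\varpi s/2),$$

where $f_0$ and $f_1$ are the conditional means with $x_i$ fixed to $n$ and $n+1$. The Cauchy–Schwarz and triangle inequalities give

$$|\partial_i\sqrt f|^2\le\frac{\varpi^2}4\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\frac{\varpi^2}4\,\mathbb E\Big[\sum_{x'=x\pm e_i}(u(x')-u(x))^2\,\Big|\,y\Big].$$

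For $y_i\notin\operatorname{conv}\Theta_i$ the derivative is zero. By the chain rule for entropy and (F5),

$$\operatorname{Ent}_{\pi'}(u^2)\le\Big(\frac12+\frac{\varpi^2}{2m}\Big)\mathcal E_{\pi'}(u).$$

Now (F4) gives $\lambda\ge cm$. ∎

### A.7 Proof of Theorem 5.5

We use Theorem 1 of Kontorovich (2024). For laws $p,q$ on a finite set, it gives

$$\|p^{\otimes d}-q^{\otimes d}\|_{TV}\ge0.17\min\{1,\sqrt d\,\|p-q\|_{TV}\}.\tag{18}$$

**Part (a).** Let $\delta=\min\{M/(8\varpi),1/K\}$ and

$$U_\pm(x)=\sum_i\Big[-\gamma x_i^2\pm\delta\Big(x_i-\frac{\sin(2\varpi x_i)}{2\varpi}\Big)\Big].$$

Take $\gamma=0$ for the first assertion and $\gamma=M/4$ for the strongly concave one.

The Hessians are diagonal, with entries within $M/4$ of $-2\gamma$. On $\Theta$, both gradients equal $-2\gamma x$. In both cases $\gamma(K-1)^2\le1$ and $2\gamma(K-1)\le1$.

The one-dimensional marginals are therefore within constant factors of uniform, and (F4) gives $\lambda\ge cK^{-2}$. Their ratio is proportional to $e^{2\delta x_i}$, so it increases by at least $c\delta$ from each level to the next. Hence their total variation distance is at least $c\delta K$. Apply (18).

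**Part (b).** By the computation in (9),

$$\mu(z)\prod_iY_i(x)\;P(z,z')=\pi(x)\,e^{g\cdot(x'-x)/2}\prod_i\kappa_i.$$

For linear $U$ the right side is symmetric. So the law proportional to $\mu\prod_iY_i$ is stationary, and its blocks are independent and identically distributed. The transition density is positive everywhere, so the chain converges to this law in total variation.

Under this law, the odds of $x_i=1$ are the target odds multiplied by

$$\frac{1+h_*e^{-1/2}}{1+h_*e^{1/2}}\le1-ch.$$

Inequality (18) gives the first limit.

The stationary law of $w_i$ is a mixture of the $\varphi_n$, so it gives $[-\sqrt\eta,\sqrt\eta]$ no more mass than $\varphi_0$ does. Since $\sigma^2\ge\eta+\alpha_a/4$, this mass is at least $c\alpha_a$ below its value under $\tilde\pi$. Applying (18) to the indicators of $\{|w_i|\le\sqrt\eta\}$ gives the second limit.

Finally, by (6) and Lemma A.1(b), the first coordinate has moved by time $k$ with probability at most $Chk$. Since $\pi(x_1=1)=e/(1+e)>0.7$, the error is at least $1/2$ for $k\le c/h$. ∎
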